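\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\inter}{\operatorname{int}}

\title{Sharper Inclusion-Exclusion Eigenvalue Localization Sets\\ from Two Entries in Each Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cvetkovi\'c, Michailidou and Prodanovi\'c recently localized the spectrum of a complex $n\times n$ matrix by removing exclusion regions from the pieces of the CKV set of an index subset $S$. We construct smaller sets by retaining two complex entries in each row and using only partial sums of moduli for the others. For every $S$, one explicit choice of entries gives a subset of their set, which can be tested in $O(n)$ operations per point after preprocessing. Each of its components contains a known positive number of eigenvalues, and it is exactly the set of eigenvalues of the matrices in which the same row data are repeated six times. Intersecting over all choices of entries gives a strict improvement, unless the CKV set already equals the spectrum. The intersection of their sets over all $S$ is replaced by a subset that can be tested in $O(n^2)$ operations per point. The construction applies to any partition of the index set. With the finest partition and all choices of entries, it is strictly smaller than the Camion--Hoffman set, the best localization obtainable from the diagonal and the off-diagonal moduli, unless that set equals the spectrum. For partitions into at most $m$ blocks we bound the excess over the Camion--Hoffman set with the optimal dimension-free constant $1/m$. The inclusion results extend to matrix polynomials.
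\end{abstract}

\noindent\textbf{Keywords:} Eigenvalue localization; $S$-strict diagonal dominance; inclusion-exclusion set; Camion--Hoffman theorem; matrix polynomials

\section{Introduction}

A localization set turns a small amount of information about a matrix into a region that contains its spectrum. Such regions are used to certify stability, to estimate the convergence of iterations and to isolate eigenvalues.

The model for all of them is the union of Ger\v sgorin disks. Its refinements include the ovals of Brauer, the lemniscates of Brualdi and the minimal Ger\v sgorin set; see \cite{Varga}. Cvetkovi\'c, Kosti\'c and Varga \cite{CKV} attached a set $C^S(A)$ to each subset $S$ of the indices. It corresponds to a diagonal scaling with one value on $S$ and another on the complement. Scalings that are constant on the blocks of a general partition were studied by Kolotilina \cite{Kol}.

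A second line of work removes parts of these regions. Melman \cite{Mel} did this for the Ger\v sgorin set, Li, Li and Li \cite{LLL} for the Brauer set, and Zhao and She \cite{ZS} for the Dashnic--Zusmanovich set. The closest work to ours is that of Cvetkovi\'c, Michailidou and Prodanovi\'c \cite{CMP}. Their main theorem places the spectrum in a subset $\widehat\Xi^S(A)$ of $C^S(A)$. Intersecting over all $S$, and with Melman's set, they obtain a set $\Xi(A)$ that improves both \cite{Mel} and \cite{ZS}.

All these sets depend only on the diagonal entries and the moduli of the other entries. Therefore they all contain the set $\E(A)$ of eigenvalues of the matrices sharing these data with $A$. This set was determined by Camion and Hoffman \cite{CH} and by Levinger and Varga \cite{LV}; see also \cite{ESS}. To get inside $\E(A)$ one has to use the arguments of the entries. Sets that use them through an elimination step appear in \cite{BW,DMS}; we make no comparison with those.

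Our aim is to improve the theorem of \cite{CMP} and to pass the limit set by $\E(A)$. We retain two entries in each row of $zI-A$, invert the resulting matrix explicitly, and apply a block-constant scaling to what is left. Using the resolvent of a part of the matrix is a classical idea, found in the work of Bauer and Fike \cite{BF}. What we add is the choice of that part, together with the comparison, strictness and optimality theorems that this choice permits.

For each $S$, retaining the diagonal and the largest entry of each row in the opposite block gives an explicit subset of $\widehat\Xi^S(A)$. It counts eigenvalues, and it is optimal for its data when the data may be repeated in a larger matrix. If the retained entries may vary with $z$, every boundary point of $C^S(A)$ other than an eigenvalue is removed, whereas $\widehat\Xi^S(A)$ contains the whole boundary. With the finest partition, every boundary point of $\E(A)$ other than an eigenvalue is removed in the same way.

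Section 2 fixes the notation and proves the auxiliary results. The main theorem and its sharpness are in Section 3, and the comparisons with $\Xi(A)$ and $\E(A)$ are in Section 4. Section 5 concerns plotting; there we avoid the exponential number of subsets in the definition of $\Xi(A)$. Matrix polynomials are treated in Section 6, and Section 7 concludes.

\section{Preliminaries}

Let $A=[a_{ij}]\in\C^{n\times n}$, $n\ge2$, have spectrum $\sigma(A)$, and let $z\in\C$. We write:
\begin{itemize}[itemsep=2pt]
\item[---] $N=\{1,\dots,n\}$, $S$ for a nonempty proper subset of $N$, and $\Sb=N\setminus S$;
\item[---] $r_i^U=\sum_{j\in U\setminus\{i\}}|a_{ij}|$ for $U\subseteq N$, $r_i=r_i^N$, $d_i=|z-a_{ii}|$ and $t_+=\max\{0,t\}$;
\item[---] $|M|$ for the entrywise modulus and $e$ for the all-ones vector; inequalities between vectors or matrices, strict or not, hold in every entry;
\item[---] $\pi=\{S_1,\dots,S_m\}$ for a partition of $N$ into nonempty blocks, and $\pi_0$ for the partition into singletons; in the name of a set, a superscript $S$ stands for $\pi=\{S,\Sb\}$;
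\item[---] $u^\pi$ for the vector whose entries on $S_p$ all equal $\max_{i\in S_p}u_i$. A \emph{$\pi$-vector} is a real vector that is constant on each block.
\end{itemize}

\subsection{Known localization sets}

For $i\in S$ and $j\in\Sb$, put
\begin{align*}
W_{ij}^S&=\big\{z:\ (d_i-r_i^S)_+\,(d_j-r_j^{\Sb})_+\le r_i^{\Sb}r_j^S\big\},\\
\Psi_{ij}^S&=\big\{z:\ (d_i+r_i^S)(d_j+r_j^{\Sb})<(2|a_{ij}|-r_i^{\Sb})_+\,(2|a_{ji}|-r_j^S)_+\big\}.
\end{align*}
The set $W_{ij}^S$ is compact and $\Psi_{ij}^S$ is an open subset of it. By \cite[Lemma 2.1 and Theorem 3.1]{CMP},
\[
\sigma(A)\subseteq\widehat\Xi^S(A):=\bigcup_{i\in S,\,j\in\Sb}\big(W_{ij}^S\setminus\Psi_{ij}^S\big)\ \subseteq\ C^S(A)=\bigcup_{i\in S,\,j\in\Sb}W_{ij}^S .
\]
(The plotting formula in \cite[Section 5]{CMP} subtracts $\Psi^S_{k\ell}$ from the whole union. That is a different set, and it can lose eigenvalues. For $n=4$, $S=\{1,2\}$, $a_{13}=a_{31}=1$ and all other entries zero, $\Psi^S_{13}$ contains the eigenvalue $0$. We always use the definition above.)

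The Ger\v sgorin set $\Gamma(A)$ is the union of the disks $\Gamma_i=\{z:d_i\le r_i\}$, and Melman's set is
\[
\Omega(A)=\bigcup_{i\in N}\big\{z\in\Gamma_i:\ d_k\ge 2|a_{ki}|-r_k\text{ for all }k\ne i\big\}.
\]
We put $C(A)=\Gamma(A)\cap\bigcap_S C^S(A)$ and $\Xi(A)=\Omega(A)\cap\bigcap_S\widehat\Xi^S(A)$.

Call $B\in\C^{n\times n}$ \emph{$\pi$-SDD} if $|b_{ii}|v_i>\sum_{j\ne i}|b_{ij}|v_j$ for all $i$ and some positive $\pi$-vector $v$. Let
\[
\E^\pi(A)=\{z:\ \text{no row permutation of } zI-A \text{ is $\pi$-SDD}\}.
\]
Three cases will be needed.

\emph{One block.} We have $z\notin\Omega(A)$ exactly when every column of $zI-A$ has an entry whose modulus exceeds the sum of the other moduli in its row. A row has at most one such entry, so $\E^{\{N\}}(A)=\Omega(A)$.

\emph{Two blocks.} Let $\xi_i\in\mathbb R$ and $\eta_i\ge0$. A number $t>0$ with $t\eta_i<\xi_i$ for $i\in S$ and $\eta_j<t\xi_j$ for $j\in\Sb$ exists if and only if
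\begin{equation}\label{two}
\text{all }\xi_i>0\quad\text{and}\quad \max_{i\in S}\frac{\eta_i}{\xi_i}\cdot\max_{j\in\Sb}\frac{\eta_j}{\xi_j}<1 .
\end{equation}
Equivalently, $(\xi_i)_+(\xi_j)_+>\eta_i\eta_j$ for all $i\in S$, $j\in\Sb$. Hence $z\notin C^S(A)$ if and only if $zI-A$ is $\{S,\Sb\}$-SDD. In particular, $\E^S(A)\subseteq C^S(A)$.

\emph{Singletons.} The Camion--Hoffman theorem \cite{CH} says that all complex matrices $B'$ with $|B'|=|B|$ are nonsingular if and only if some row permutation of $B$ is $\pi_0$-SDD. Call $A'$ \emph{equimodular} with $A$ if $|A'|=|A|$ and the two diagonals agree. Multiplying rows by unimodular numbers, we see that
\[
\E^{\pi_0}(A)=\E(A):=\bigcup\{\sigma(A'):\ A'\text{ equimodular with }A\}.
\]
This set is compact. Since $\Xi(A')=\Xi(A)$ for equimodular matrices, $\E(A)\subseteq\Xi(A)$.

\subsection{Retaining two entries in each row}

A \emph{pattern} is a set $T\subseteq N\times N$ with at most two positions in each row. The matrix $B_T$ agrees with $B$ on $T$ and is zero elsewhere. We call $B$ \emph{$(\pi,T)$-dominant} if $B_T$ is nonsingular and
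\[
H=H_T(B):=|B_T^{-1}|\,|B-B_T|
\]
satisfies $Hv<v$ for some positive $\pi$-vector $v$. The matrix $H$ does not change if the rows of $B$ are multiplied by nonzero numbers, or if the rows of $B$ and $T$ are permuted together.

A $(\pi,T)$-dominant matrix is nonsingular. Indeed, let $Bx=0$ with $x\ne0$, and scale $x$ so that $|x|\le v$ with equality in some entry. Then $x=-B_T^{-1}(B-B_T)x$ gives $|x|\le H|x|\le Hv<v$, which is impossible.

The patterns that contain the diagonal are those of the form
\[
T_\tau=\{(i,i),(i,\tau(i)):\ i\in N\},\qquad \tau:N\to N .
\]
The digraph of $\tau$ consists of disjoint cycles with trees leading into them; such graphs are called sunflowers in \cite{ESS}. Fixed points count as cycles of length one. Put $\alpha_i=-b_{i\tau(i)}$ if $\tau(i)\neq i$, and $\alpha_i=0$ otherwise. For a cycle $\gamma$ of $\tau$, put
\[
p_\gamma=\prod_{i\in\gamma}b_{ii}-\prod_{i\in\gamma}\alpha_i .
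\]

\begin{lemma}\label{formula}
Let $T=T_\tau$. Then $B_T$ is nonsingular if and only if all $p_\gamma$ are nonzero and $b_{ii}\ne0$ for all $i$ off the cycles. In that case, for $w\ge0$, the vector $u=|B_T^{-1}|w$ is given by
\begin{align}
u_{i_1}&=\frac1{|p_\gamma|}\sum_{t=1}^L\Big(\prod_{s<t}|\alpha_{i_s}|\Big)\,w_{i_t}\Big(\prod_{s>t}|b_{i_si_s}|\Big)
&&\text{on a cycle }\gamma=(i_1,\dots,i_L),\label{cyc}\\
u_i&=\frac{w_i+|\alpha_i|u_{\tau(i)}}{|b_{ii}|}&&\text{off the cycles},\label{tree}
\end{align}
where $i_{s+1}=\tau(i_s)$. It can be computed in $O(n)$ operations.
\end{lemma}

\begin{proof}
After a simultaneous permutation, $B_T$ is block triangular. Its diagonal blocks are the cycles, with determinants $p_\gamma$, and the remaining entries $b_{ii}$. This proves the first claim.

The system $B_Tx=g$ reads $b_{ii}x_i-\alpha_ix_{\tau(i)}=g_i$. Multiply equation $i_t$ by $\prod_{s<t}\alpha_{i_s}\prod_{s>t}b_{i_si_s}$ and add over $t$. The left side telescopes to $p_\gamma x_{i_1}$. This gives row $i_1$ of $B_T^{-1}$, and hence \eqref{cyc}. Off the cycles, $x_i=(g_i+\alpha_ix_{\tau(i)})/b_{ii}$, and $x_{\tau(i)}$ does not depend on $g_i$. This gives \eqref{tree}.

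The sum in \eqref{cyc} is the $(1,2)$ entry of $M_{i_1}\cdots M_{i_L}$, where
$M_i=\left[\begin{smallmatrix}|\alpha_i|&w_i\\0&|b_{ii}|\end{smallmatrix}\right]$.
Each cyclic shift of this product is a suffix product times a prefix product, so all shifts are found in $O(L)$ operations.
\end{proof}

\subsection{Two lemmas on dominance}

When dominance fails, there is a vector that can play the role of the modulus of an eigenvector. The first step below is a standard argument of Collatz--Wielandt type.

\begin{lemma}\label{witness}
Suppose that $B$ is not $(\pi,T)$-dominant.
\begin{enumerate}[label=(\roman*)]
\item If $B_T$ is nonsingular, there is a nonzero $\pi$-vector $y\ge0$ with $y\le(Hy)^\pi$.
\item There is a nonzero $u\ge0$ such that
\begin{equation}\label{wit}
|b_{ij}|u_j\le\sum_{t\ne j}|b_{it}|\,u^\pi_t\qquad\text{for all }(i,j)\in T .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
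(i) Put $y^{0}=0$ and $y^{\nu+1}=(Hy^{\nu})^\pi+e$. This sequence of $\pi$-vectors is nondecreasing. If it were bounded, its limit $v\geq e$ would satisfy $Hv<v$. So it is unbounded. Divide the inequality $y^\nu\le(Hy^\nu)^\pi+e$ by $\|y^\nu\|_\infty$ and pass to a convergent subsequence.

(ii) If $B_T$ is singular, take $u=|x|$ for a nonzero null vector $x$ of $B_T$. Otherwise let $G=B_T^{-1}$. For $(i,j)\in T$, the identity $B_TG=I$ gives
$b_{ij}g_{jk}=\delta_{ik}-\sum_{t\ne j,\,(i,t)\in T}b_{it}g_{tk}$.
Take moduli, multiply by $w_k\geq0$ and add over $k$. For $u=|G|w$ we obtain
\begin{equation}\label{row}
|b_{ij}|u_j\le w_i+\sum_{t\ne j,\ (i,t)\in T}|b_{it}|u_t .
\end{equation}
Choose $w=|B-B_T|y$ with $y$ from (i). Then $u=Hy$ and $y\le u^\pi$. Thus $u\ne0$ and $w\le|B-B_T|u^\pi$, so \eqref{row} implies \eqref{wit}.
\end{proof}

The next lemma is the source of all strict inclusions below. Its first step uses the classical description of singular weakly dominant matrices through the arguments of their cycles; see \cite{Kol04} and the references there.

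\begin{lemma}\label{limit}
If $B$ is nonsingular and is a limit of $\pi$-SDD matrices, then $B$ is $(\pi,T_\tau)$-dominant for some $\tau$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Suppose first that $|b_{ii}|v_i\ge\sum_{j\ne i}|b_{ij}|v_j$ for all $i$ and some $v>0$. We find $T=T_\tau$ such that $B_T$ is nonsingular and $Hv<v$.

No $b_{ii}$ vanishes, because $B$ has no zero row. Replacing $B$ by $BV$, with $V=\operatorname{diag}(v)$, replaces $H$ by $V^{-1}HV$. After also scaling the rows, we may assume that $v=e$ and $B=I-J$, where $J$ has zero diagonal and $s_i:=\sum_j|J_{ij}|\le1$.

Consider the digraph with an arc $i\to j$ of weight $J_{ij}$ whenever $J_{ij}\ne0$. The weight of a walk is the product of the weights of its arcs. Let $U$ be a strong component with no arcs leaving it. The principal submatrix $B[U]$ is nonsingular, being a diagonal block of a block triangular form of $B$.
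\begin{itemize}
\item If $s_i<1$ for some $i\in U$, choose one such $i$ and put $\tau(i)=i$.
\item If $s_i=1$ on $U$, then $U$ contains a cycle whose weight $\kappa$ is not a positive real number. To see this, suppose that all cycles in $U$, and hence all closed walks, have positive weight. Fix $o\in U$, and let $x_i=\omega/|\omega|$, where $\omega$ is the weight of a walk from $i$ to $o$. This does not depend on the walk, and $J_{ij}x_j=|J_{ij}|x_i$. Hence $B[U]x=0$, a contradiction. Let $\tau$ follow one such cycle.
\end{itemize}
Do this for every such component $U$. From each remaining index $i$ there is a path to one of the chosen fixed points or cycles. Let $\tau(i)$ be the next vertex on a shortest such path. Then $\tau$ has no further cycles, and $B_T$ is nonsingular by Lemma \ref{formula}.

The vector $w=|B-B_T|e$ satisfies $w_i=s_i-|\alpha_i|\le1-|\alpha_i|$. Let $u=He=|B_T^{-1}|w$. At a fixed point, $u_i=s_i<1$. On a longer cycle, the bound on $w$ makes the sum in \eqref{cyc} telescope, and
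\[
u_i\le\frac{1-|\kappa|}{|1-\kappa|}<1,\qquad\text{since }\kappa\notin[0,\infty).
\]
Elsewhere $\alpha_i\ne0$, and \eqref{tree} gives $u_i\le1-|\alpha_i|(1-u_{\tau(i)})<1$ by induction on the distance to the cycles.

\textbf{Step 2.} In general, let $B^\nu\to B$, where $B^\nu$ is $\pi$-SDD with vector $v^\nu$. Passing to a subsequence, assume that all ratios $v_j^\nu/v_i^\nu$ converge in $[0,\infty]$. Put $i$ and $j$ in the same class if the limit is finite and positive. Each class is a union of blocks of $\pi$. Order the classes $N_1,N_2,\dots$ so that $v_j^\nu/v_i^\nu\to\infty$ whenever $j$ lies in an earlier class than $i$. For such $i$ and $j$, the inequality $|b^\nu_{ij}|<|b^\nu_{ii}|v_i^\nu/v_j^\nu$ gives $b_{ij}=0$. So $B$ is block upper triangular, and each $B[N_c]$ is nonsingular.

Normalize the restriction of $v^\nu$ to $N_c$ and let $v_{[c]}$ be its limit. This vector is positive and constant on blocks, and $B[N_c]$ satisfies the hypothesis of Step 1 with it. Apply Step 1 to each class and combine the maps into one map $\tau$. Then $B_T$ is block diagonal and nonsingular. The matrix $H$ is block upper triangular, with diagonal blocks $H_c$ satisfying $H_cv_{[c]}<v_{[c]}$. For small $\varepsilon>0$, the $\pi$-vector $v$ equal to $\varepsilon^cv_{[c]}$ on $N_c$ satisfies $Hv<v$.
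\end{proof}

\section{$S$-SDD sets with retained entries}

Define
\[
\Lambda_T^\pi(A)=\{z\in\C:\ zI-A\text{ is not $(\pi,T)$-dominant}\},\qquad
\Lambda^\pi(A)=\bigcap_T\Lambda_T^\pi(A).
\]
For two blocks and $T=T_\tau$ the first set has a closed form. For $U\subseteq N$, let
\[
\rho_i^U=\sum_{j\in U\setminus\{i,\tau(i)\}}|a_{ij}|,\qquad h^U=|(zI-A_T)^{-1}|\,\rho^U .
\]
Thus $h_i^U=\sum_{j\in U}H_{ij}$, and Lemma \ref{formula} gives $h^U$ explicitly. By \eqref{two},
\begin{equation}\label{closed}
\Lambda_T^S(A)=\sigma(A_T)\cup\bigcup_{i\in S,\,j\in\Sb}\Big\{z\notin\sigma(A_T):\ (1-h_i^S)_+\,(1-h_j^{\Sb})_+\le h_i^{\Sb}h_j^S\Big\}.
\end{equation}
For each $i$, let $\tau(i)$ be an index $j$ in the block not containing $i$ for which $|a_{ij}|$ is largest, with ties broken arbitrarily. We denote the resulting pattern by $T_S$.

The following lemma carries out the estimates from the proof of \cite[Theorem 3.1]{CMP} with the vector of Lemma \ref{witness} in place of an eigenvector.

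\begin{lemma}\label{pair}
Let $T$ contain the diagonal and let $z\in\Lambda_T^S(A)$. Then there are $k\in S$ and $\ell\in\Sb$ such that $z\in W^S_{k\ell}$ and such that $z\notin\Psi^S_{k\ell}$ if $(k,\ell),(\ell,k)\in T$.
\end{lemma}

\begin{proof}
Take $u$ from Lemma \ref{witness} for $B=zI-A$. Let $u_k$ and $u_\ell$ be its largest entries on $S$ and on $\Sb$. At the positions $(k,k)$ and $(\ell,\ell)$, inequality \eqref{wit} gives
\[
(d_k-r_k^S)_+u_k\le r_k^{\Sb}u_\ell,\qquad (d_\ell-r_\ell^{\Sb})_+u_\ell\le r_\ell^Su_k .
\]
If $(k,\ell),(\ell,k)\in T$, it also gives
\[
(2|a_{k\ell}|-r_k^{\Sb})_+u_\ell\le(d_k+r_k^S)u_k,\qquad(2|a_{\ell k}|-r_\ell^S)_+u_k\le(d_\ell+r_\ell^{\Sb})u_\ell .
\]
If $u_ku_\ell>0$, multiply the two inequalities in each line. If $u_\ell=0<u_k$, the first line gives $(d_k-r_k^S)_+=0$ and the second gives $(2|a_{\ell k}|-r_\ell^S)_+=0$, with the same conclusions. The case $u_k=0<u_\ell$ is symmetric.
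\end{proof}

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$.
\begin{enumerate}[label=(\roman*)]
\item For every partition $\pi$,
\[
\sigma(A)\subseteq\Lambda^\pi(A)\subseteq\sigma(A)\cup\inter\E^\pi(A).
\]
\item For every nonempty proper subset $S$ of $N$,
\[
\sigma(A)\subseteq\Lambda^S(A)\subseteq\Lambda^S_{T_S}(A)\subseteq\widehat\Xi^S(A).
\]
\item The boundary of $C^S(A)$ is contained in $\widehat\Xi^S(A)$, but it meets $\Lambda^S(A)$ only at eigenvalues. Consequently $\Lambda^S(A)\subsetneq\widehat\Xi^S(A)$ unless $C^S(A)=\sigma(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Dominant matrices are nonsingular, which gives the first inclusion. Let $z$ lie neither in $\sigma(A)$ nor in $\inter\E^\pi(A)$. Then $z$ is a limit of points $z_\nu\notin\E^\pi(A)$. Along a subsequence, one permutation matrix $Q$ makes every $Q(z_\nu I-A)$ a $\pi$-SDD matrix. By Lemma \ref{limit}, $Q(zI-A)$ is dominant for $\pi$ and some pattern. Undoing the row permutation shows that $z\notin\Lambda^\pi(A)$.

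(ii) Only the last inclusion needs proof. Let $z\in\Lambda^S_{T_S}(A)$, and take $k,\ell$ from Lemma \ref{pair}. If $\Psi^S_{k\ell}$ is empty, we are done. Otherwise $2|a_{k\ell}|>r_k^{\Sb}$ and $2|a_{\ell k}|>r_\ell^S$. Each of these entries is then strictly the largest of its row in the opposite block. So both positions belong to $T_S$, and $z\in W^S_{k\ell}\setminus\Psi^S_{k\ell}$.

(iii) A boundary point of $C^S(A)$ lies in some $W^S_{ij}$. It lies in no $\Psi^S_{ij}$, because these are open subsets of $C^S(A)$. So it belongs to $\widehat\Xi^S(A)$. By (i) and $\E^S(A)\subseteq C^S(A)$, it belongs to $\Lambda^S(A)$ only if it is an eigenvalue.

Finally, we claim that
\begin{equation}\label{bdry}
K\text{ compact},\quad\sigma(A)\subsetneq K\quad\Longrightarrow\quad\partial K\not\subseteq\sigma(A).
\end{equation}
If $K$ has an interior point, then every ray from that point meets $\partial K$, so $\partial K$ is infinite. Otherwise $\partial K=K$. This proves \eqref{bdry}, and we apply it with $K=C^S(A)$.
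\end{proof}

\subsection{Sharpness and the number of eigenvalues}

In this subsection $T=T_\tau$, and $\pi$ has $m$ blocks. The set $\Lambda_T^\pi(A)$ is determined by $A_T$ and the sums $\rho_i^{S_p}$. We now consider all matrices in which these data are repeated $s$ times.

Index the rows and columns by pairs $(i,c)$, with $i\in N$ and $1\le c\le s$. Let $\mathcal K_s$ consist of the matrices $A_T\oplus\dots\oplus A_T+F$, with $s$ summands, such that row $(i,c)$ of $F$ vanishes in the columns $(i,c)$ and $(\tau(i),c)$, and
\[
\sum_{j\in S_p}\sum_{c'=1}^s|F_{(i,c),(j,c')}|=\rho_i^{S_p}\qquad\text{for all }i,c,p .
\]
The matrix $A\oplus\dots\oplus A$ is one of them.

\begin{theorem}\label{sharp}
If $s\ge3m$, then $\Lambda_T^\pi(A)=\bigcup_{A'\in\mathcal K_s}\sigma(A')$.
\end{theorem}

\begin{proof}
Let $B=zI-A$ be $(\pi,T)$-dominant with vector $v$, and let $A'\in\mathcal K_s$. Repeat the pattern $T$ and the vector $v$ in each of the $s$ copies, obtaining $T'$ and $v'$. Then $H_{T'}(zI-A')v'$ consists of $s$ copies of $Hv$. So $zI-A'$ is dominant, and hence nonsingular.

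Conversely, let $z\in\Lambda_T^\pi(A)$. We first find nonzero vectors $x^1,\dots,x^m\in\C^n$ and indices $k_p\in S_p$ such that
\begin{equation}\label{pivots}
|(B_Tx^q)_i|\le\sum_{p=1}^m\rho_i^{S_p}\,|x^p_{k_p}|\qquad\text{for all }i\text{ and }q .
\end{equation}
If $B_T$ is singular, let every $x^p$ be a nonzero null vector of $B_T$, and choose the $k_p$ arbitrarily. Otherwise take $y$ from Lemma \ref{witness}, and put $w=|B-B_T|y$ and $u=|B_T^{-1}|w$. Let $k_p$ maximize $u$ on $S_p$. Since $y\le u^\pi$, we have $w\ne0$ and $w_i\le\sum_p\rho_i^{S_p}u_{k_p}$. Choose a vector $g^p$ with $|g^p|=w$, with arguments such that $(B_T^{-1}g^p)_{k_p}=u_{k_p}$. Then the vectors $x^p=B_T^{-1}g^p$ satisfy \eqref{pivots}.

Form $x\in\C^{sn}$ by placing one of $x^1,\dots,x^m$ in each copy, using each at least three times. Consider a row $(i,c)$, where copy $c$ carries $x^q$. By \eqref{pivots} we can write $(B_Tx^q)_i=\sum_p\zeta_p$ with $|\zeta_p|\le\rho_i^{S_p}|x^p_{k_p}|$. For each $p$ there are numbers $f',f''$ of modulus $\rho_i^{S_p}/2$ with $(f'+f'')x^p_{k_p}=\zeta_p$. Put them in row $(i,c)$ of $F$, in the columns $(k_p,c')$ and $(k_p,c'')$, where $c',c''\ne c$ are two copies that carry $x^p$. Let all other entries of $F$ be zero. The resulting matrix $A'$ lies in $\mathcal K_s$, and $A'x=zx$.
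\end{proof}

For two blocks, six copies suffice. Thus $\Lambda_T^\pi(A)$ is the smallest localization that uses only these data and is unchanged when they are repeated.

\begin{corollary}\label{count}
For $T=T_\tau$, the set $\Lambda_T^\pi(A)$ is compact and has at most $n$ connected components. Each component contains the same positive number of eigenvalues of $A$ as of $A_T$, counted with algebraic multiplicity.
\end{corollary}

\begin{proof}
Dominance is an open condition, and $H\to0$ as $z\to\infty$. So the set is compact. Multiplying $F$ by $t\in[0,1]$ multiplies $H$ by $t$. Hence the first part of the preceding proof shows that the eigenvalues of $A_T\oplus\dots\oplus A_T+tF$ stay in $\Lambda_T^\pi(A)$. They move along continuous paths as $t$ varies. By Theorem \ref{sharp}, every point of the set is therefore joined inside the set to an eigenvalue of $A_T$. The same continuity argument, applied to $A_T+t(A-A_T)$, gives the equality of the counts.
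\end{proof}

By Lemma \ref{formula}, the eigenvalues of $A_T$ are the zeros of the polynomials $p_\gamma(z)$ and the diagonal entries off the cycles.

Theorem \ref{sharp} is not a statement about matrices of order $n$. At that order a gain of Brauer type is still possible, as it is for the Ger\v sgorin disks. The following, less explicit, variant takes this gain. For $y\ge0$ put
\[
f_i(y)=\sum_{p=1}^m\rho_i^{S_p}\max\big\{y_j:\ j\in S_p\setminus\{i,\tau(i)\}\big\},\qquad\max\emptyset:=0 .
\]
Let $\widetilde\Lambda$ consist of $\sigma(A_T)$ and of all other $z$ for which $y\le|(zI-A_T)^{-1}|f(y)$ has a nonzero solution $y\ge0$.

\begin{proposition}
We have $\sigma(A)\subseteq\widetilde\Lambda\subseteq\Lambda_T^\pi(A)$. Every point of $\widetilde\Lambda$ is an eigenvalue of an $n\times n$ matrix $A'$ with $a'_{ii}=a_{ii}$, $|a'_{i\tau(i)}|=|a_{i\tau(i)}|$ and $\rho_i^{S_p}(A')\le\rho_i^{S_p}(A)$ for all $i,p$.
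\end{proposition}

\begin{proof}
Let $B=zI-A$. If $Bx=0$ and $B_T$ is nonsingular, then $y=|x|$ is a solution. If $B$ is dominant with vector $v$, scale a supposed solution so that $y\le v$ with equality in some entry. Since $f(v)=|B-B_T|v$, we get $y\le Hv<v$, a contradiction. This proves both inclusions.

Now let $z\in\widetilde\Lambda$. Put $u=|B_T^{-1}|f(y)\ge y$ if $B_T$ is nonsingular, and otherwise let $u$ be the modulus of a nonzero null vector of $B_T$. In the first case by \eqref{row}, and trivially in the second,
\[
\big|d_iu_i-|\alpha_i|u_{\tau(i)}\big|\le f_i(u).
\]
For $\tau(i)\ne i$, give $a'_{i\tau(i)}$ the argument of $z-a_{ii}$. The residual of the retained entries in row $i$ of $(zI-A')u=0$ then has modulus at most $f_i(u)$. It can be cancelled by one entry of modulus at most $\rho_i^{S_p}$ in each block, placed at a maximizing index in the definition of $f_i(u)$.
\end{proof}

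Hence every localization that uses only the diagonal, the moduli $|a_{i\tau(i)}|$ and upper bounds on the remaining block sums contains $\widetilde\Lambda$.

\section{Comparisons with existing localization sets}

Let $\Lambda_m(A)$ be the intersection of the sets $\Lambda^\pi(A)$ over all partitions with at most $m$ blocks. Then $\Lambda_n(A)=\Lambda^{\pi_0}(A)$, because every $\pi$-vector is a $\pi_0$-vector.

\begin{theorem}\label{compare}
For every $A\in\C^{n\times n}$,
\[
\sigma(A)\subseteq\Lambda_n(A)\subseteq\Lambda_2(A)\subseteq\Xi(A),\qquad\Lambda_n(A)\subseteq\E(A)\subseteq\Xi(A).
\]
Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_2(A)\subsetneq\Xi(A)$ unless $C(A)=\sigma(A)$.
\item $\Lambda_n(A)$ meets the boundary of $\E(A)$ only at eigenvalues, and $\Lambda_n(A)\subsetneq\E(A)$ unless $\E(A)=\sigma(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inclusions follow from Theorem \ref{main}, together with $\E^{\{N\}}(A)=\Omega(A)$ and $\E^{\pi_0}(A)=\E(A)$. Part (ii) follows from Theorem \ref{main}(i) and \eqref{bdry}.

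For (i), use \eqref{bdry} to choose $z\in\partial C(A)\setminus\sigma(A)$. There is a fixed $\pi$ with at most two blocks, and there are points $z_\nu\to z$, such that each $z_\nu I-A$ is $\pi$-SDD. So $z\notin\Lambda_2(A)$ by Lemma \ref{limit}. Multiplying the dominance inequalities along a cycle and passing to the limit gives
\[
d_{i_1}\cdots d_{i_L}\ge|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_Li_1}|\qquad\text{for distinct }i_1,\dots,i_L,\ L\ge2 .
\]
The case $L=2$ shows that $z$ lies in no $\Psi^S_{ij}$. As $z\in C(A)$, it lies in every $\widehat\Xi^S(A)$. If $z\notin\Omega(A)$, some row permutation of $zI-A$ is strictly diagonally dominant. It is not the identity, since $z\in\Gamma(A)$, and any of its nontrivial cycles violates the displayed inequality. Hence $z\in\Xi(A)$.
\end{proof}

So, whenever $\E(A)\ne\sigma(A)$, the set $\Lambda_n(A)$ is strictly smaller than every localization set built from the diagonal and the off-diagonal moduli. This includes the Brualdi set, the minimal Ger\v sgorin set and the sets of \cite{CKV,Mel,LLL,ZS,CMP}.

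With fewer blocks, part of the new set may lie outside $\E(A)$. The next theorem bounds that part in the sense of backward error, independently of $n$. We use Ostrowski's inequality \cite{Ost}. Let $\langle B\rangle$ have diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$. If $\langle B\rangle u>0$ for some $u>0$, then $B$ and $\langle B\rangle$ are nonsingular and $|B^{-1}|\le\langle B\rangle^{-1}$.

\begin{theorem}\label{rate}
Let $m\ge1$ and $r=\max_ir_i$. Every $z\in\Lambda_m(A)$ is an eigenvalue of a matrix $A'+F$, where $A'$ is equimodular with $A$ and $\|F\|_\infty\le r/m$. For each $m$, the factor $1/m$ cannot be replaced by a smaller constant valid for all $n$ and $A$.
\end{theorem}

\begin{proof}
If $z\in\E(A)$, take $F=0$. Otherwise $B=Q(zI-A)$ is $\pi_0$-SDD for some permutation matrix $Q$. Put $M=\langle B\rangle$ and $u=M^{-1}e>0$, and let $\mu=u_k$ be the largest entry of $u$. Let $T$ consist of the diagonal positions and the positions of the entries $z-a_{ii}$ in $B$. The matrix $R=|B-B_T|$ has row sums at most $r$, and $\langle B_T\rangle=M+R$.

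Suppose that $\mu r<m$. Round the entries of $u$ up to multiples of $\mu/m$. This gives a vector $v$ with at most $m$ distinct entries and $u\le v\le u+(\mu/m)e$. Then
\[
Rv\le Ru+\frac{\mu r}{m}\,e<Ru+e=\langle B_T\rangle u .
\]
By Ostrowski's inequality, $Hv\le\langle B_T\rangle^{-1}Rv<u\le v$. This contradicts $z\in\Lambda_m(A)$, so $1/\mu\le r/m$.

Choose a unitary diagonal matrix $D$ such that $DQ^{\top}M$ has the diagonal of $zI-A$. Then $DQ^{\top}M=zI-A'$ with $A'$ equimodular with $A$. Let $F$ have $k$-th column $\mu^{-1}De$ and all other columns zero. Then $(zI-A'-F)u=0$ and $\|F\|_\infty=1/\mu\le r/m$.

For the last claim, let $q\ge2$ and split $n=(m+1)q$ indices into consecutive groups $L_0,\dots,L_m$ of size $q$. Put $a_{ii}=q$ on $L_0$ and $a_{ii}=1$ elsewhere. Put $a_{ij}=1/(q-1)$ for $i\in L_t$, $j\in L_{t-1}$, and let the other entries be zero. Then $r=q/(q-1)$.

The matrix $B=-A$ is triangular, so $B_T$ is nonsingular only if $T$ contains the diagonal. In that case each row $i\in L_t$, $t\geq1$, has at least $q-1$ entries of modulus $1/(q-1)$ outside $T$, and $|B_T^{-1}|_{ii}=1$. Thus $(Hv)_i\ge\min_{L_{t-1}}v$ for $v>0$. If $Hv<v$, the minima of $v$ on $L_0,\dots,L_m$ increase strictly, and $v$ takes at least $m+1$ values. Hence $0\in\Lambda_m(A)$.

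For every equimodular $A'$, forward substitution gives
\[
\|(A')^{-1}\|_\infty\le\mu_q:=1+r+\dots+r^{m-1}+r^m/q .
\]
So $A'+F$ is singular only if $\|F\|_\infty/r\ge1/(r\mu_q)$, and this bound tends to $1/m$ as $q\to\infty$.
\end{proof}

\section{Remarks on plotting the new sets}

We count arithmetic operations, comparisons and evaluations of a modulus. For a fixed $S$, the set $\Lambda^S_{T_S}(A)$ is drawn as follows.
\begin{enumerate}[label=\arabic*.]
\item Find $\tau$, its cycles, and the vectors $\rho^S$ and $\rho^{\Sb}$. This is done once, in $O(n^2)$ operations.
\item At a point $z$, use Lemma \ref{formula} to check whether $z\in\sigma(A_{T_S})$. If so, keep $z$. If not, compute $h^S$ and $h^{\Sb}$.
\item Discard $z$ if \eqref{two} holds with $(\xi_i,\eta_i)=(1-h_i^S,h_i^{\Sb})$ on $S$ and $(\xi_j,\eta_j)=(1-h_j^{\Sb},h_j^S)$ on $\Sb$. Otherwise keep it.
\end{enumerate}
Steps 2 and 3 take $O(n)$ operations per point.

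The definitions of $\Xi(A)$ and $\Lambda_2(A)$ involve exponentially many sets. We now give a set between them that is cheap to test. Let $T_1$ consist of the diagonal and the position of a largest off-diagonal entry in each row. Let $T_2=T_2(z)$ consist of the diagonal and the two positions $(k,\ell),(\ell,k)$, where $\{k,\ell\}$ maximizes
\[
\omega_{ij}=|a_{ij}a_{ji}|\prod_{t\ne i,j}d_t,\qquad i\ne j .
\]
Ties are broken by any fixed rule. Let $\Lambda_*(A)$ be the set of $z$ for which $zI-A$ is not $(\pi,T)$-dominant for any $T\in\{T_1,T_2(z)\}$ and any $\pi$ with at most two blocks. Algorithms that search for a suitable subset $S$ have been given for the related CKV-type matrices by Gao and Li \cite{GL}.

\begin{theorem}\label{fast}
We have $\sigma(A)\subseteq\Lambda_2(A)\subseteq\Lambda_*(A)\subseteq\Xi(A)$. Whether a given $z$ belongs to $\Lambda_*(A)$ can be decided in $O(n^2)$ operations.
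\end{theorem}

\begin{proof}
The first two inclusions are clear. Let $z\notin\Xi(A)$.

\textbf{Case 1.} Suppose that $z\notin\Omega(A)$. Each column $j$ of $zI-A$ has an entry, at a position $(i,j)$, that strictly dominates its row. This position belongs to $T_1$. For $\pi=\{N\}$, inequality \eqref{wit} therefore fails when $j$ maximizes $u$. By Lemma \ref{witness}, $zI-A$ is $(\{N\},T_1)$-dominant.

\textbf{Case 2.} Suppose that $z\notin\widehat\Xi^S(A)$ for some $S$. We show that $z\notin\Lambda^S_{T_2}(A)$. If $z\notin C^S(A)$, this follows from Lemma \ref{pair}. Otherwise fix $(k,\ell)$ with $z\in W^S_{k\ell}$. Then $z\in\Psi^S_{k\ell}$.

Let $i\in S\setminus\{k\}$ and $j\in\Sb\setminus\{\ell\}$; if one of these sets is empty, the statements involving it are void. The sets $\Psi^S_{kj}$ and $\Psi^S_{i\ell}$ are empty, because $a_{k\ell}$ and $a_{\ell k}$ already carry more than half of $r_k^{\Sb}$ and $r_\ell^S$. So $z\notin W^S_{kj}$ and $z\notin W^S_{i\ell}$. In particular, $d_i>r_i^S$ and $d_j>r_j^{\Sb}$. Also $z\notin W^S_{ij}$. Indeed, otherwise the product of the inequalities defining $W^S_{ij}$ and $W^S_{k\ell}$ would contradict the product of the strict inequalities for $(k,j)$ and $(i,\ell)$. Thus $(k,\ell)$ is the only pair whose set $W^S_{k\ell}$ contains $z$.

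Next we show that $\{k,\ell\}$ is the only maximizer of $\omega$. The product $\Pi=\prod_{t\ne k,\ell}d_t$ is positive, and $z\in\Psi^S_{k\ell}$ gives
\[
\omega_{k\ell}>(d_k+r_k^S)(d_\ell+r_\ell^{\Sb})\,\Pi\ \ge\ \prod_{t\in N}d_t .
\]
Consider any other pair $\{s,t\}$. If it meets both blocks, or avoids both $k$ and $\ell$, the preceding paragraph gives $|a_{st}a_{ts}|<d_sd_t$. Hence $\omega_{st}\le d_1\cdots d_n<\omega_{k\ell}$. For the remaining pairs, $|a_{ik}|<d_i$ and $|a_{j\ell}|<d_j$ give
\[
\omega_{ki}\le r_k^Sd_\ell\,\Pi<\omega_{k\ell},\qquad\omega_{\ell j}\le d_kr_\ell^{\Sb}\,\Pi<\omega_{k\ell}.
\]
So $(k,\ell),(\ell,k)\in T_2$, and Lemma \ref{pair} shows that $z\notin\Lambda^S_{T_2}(A)$. This proves the last inclusion.

It remains to count the operations. All $\omega_{ij}$ are obtained from running products in $O(n^2)$ operations. For each of the two patterns, Lemma \ref{formula} decides whether $B_T$ is singular and, if it is not, yields the $n$ columns of $H$ in $O(n^2)$ operations. We must then decide whether $Hv<v$ for some positive $v$ with at most two values.

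Write $h_i=h_i^N$ and $U_0=\{i:h_i\ge1\}$. If $U_0=\emptyset$, then $v=e$ works. Otherwise, as long as $U_t\ne N$, form $U_{t+1}$ by adding to $U_t$ an index $j\notin U_t$ that maximizes $h_j^{U_t}/(1-h_j)$. We claim that only the sets $U_t$ need to be tried.

Suppose that some $v$ works. It is not constant, so we may take it equal to $1+\theta$ on a proper subset $S$ and to $1$ elsewhere, with $\theta>0$. Then
\begin{equation}\label{theta}
h_i+\theta h_i^S<1+\theta\quad(i\in S),\qquad\theta h_j^S<1-h_j\quad(j\notin S).
\end{equation}
In particular, $U_0\subseteq S$. Let $U_t$ be the last set of the chain contained in $S$. The index $j$ added next lies outside $S$, so $\theta h_j^{U_t}\le\theta h_j^S<1-h_j$. By the choice of $j$, the inequality $\theta h_i^{U_t}<1-h_i$ holds for all $i\notin U_t$. For $i\in U_t$ we have $h_i+\theta h_i^{U_t}\le h_i+\theta h_i^S<1+\theta$. So \eqref{theta} holds with $U_t$ in place of $S$, which proves the claim.

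There are at most $n$ sets in the chain. Updating $h^{U_t}$ and testing \eqref{two} cost $O(n)$ operations for each.
\end{proof}

\begin{example}
We take the matrix and the subset of \cite[Example 5.1]{CMP}:
\[
A=\left[\begin{array}{rrrrr}
-11&-3&1&-2&-1\\ -1&-10&0&-1&3\\ 0&0&1&7&-1\\ 1&0&-7&7&0\\ -1&-1&0&3&12
\end{array}\right],\qquad S=\{1,2,3\}.
\]
For $T_S$ we may take $(\tau(1),\dots,\tau(5))=(4,5,4,3,1)$. The only cycle is $(3,4)$, with $p(z)=(z-4)^2+40$, and $\rho^N=(5,2,1,1,4)^{\top}$. By Lemma \ref{formula}, $u=He$ is given by
\begin{gather*}
u_3=\frac{|z-7|+7}{|p(z)|},\qquad u_4=\frac{|z-1|+7}{|p(z)|},\\
u_1=\frac{5+2u_4}{|z+11|},\qquad u_5=\frac{4+u_1}{|z-12|},\qquad u_2=\frac{2+3u_5}{|z+10|}.
\end{gather*}
On the real interval $[-5,7]$ we have $u_3\le19/40$ and $u_4\le13/40$, and then $u_1,u_5,u_2<1$ in turn. So this interval does not meet $\Lambda^S_{T_S}(A)$.

On the other hand, let $z=-7/2$ and $y=(4,2,14,9,2)^{\top}$. The numbers $|(zI-A)_{ij}|y_j$ form the rows
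\[
(30,6,14,18,2),\quad(4,13,0,9,6),\quad(0,0,63,63,2),\quad(4,0,98,94.5,0),\quad(4,2,0,27,31).
\]
In no row does one number exceed the sum of the others. Hence the arguments of the off-diagonal entries can be chosen so that $A'y=zy$, and $-7/2\in\E(A)\subseteq\Xi(A)$. The single set $\Lambda^S_{T_S}(A)$ thus omits a point that no localization based on moduli can omit.

On the two circles $|z-(4\pm\mathrm i\sqrt{40})|=3/2$ we have $|p(z)|>16$ and $|z-1|,|z-7|\le17/2$, and again $u<e$. By Corollary \ref{count}, each circle encloses exactly one eigenvalue of $A$.
\end{example}

\section{Polynomial case}

Let $P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0$ be an $n\times n$ matrix polynomial with $A_d\ne0$ and $\det P\not\equiv0$. Put $P(\infty)=A_d$. The eigenvalues of $P$ are the points $\mu\in\C\cup\{\infty\}$ at which $P(\mu)$ is singular. As in \cite{MP,CMP}, every set $X(\cdot)$ defined for constant matrices gives the set
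\[
X(P)=\{\mu\in\C\cup\{\infty\}:\ 0\in X(P(\mu))\}.
\]
The patterns $T_S$, $T_1$ and $T_2$ are chosen separately at each $\mu$.

\begin{theorem}
Let $P$ be as above.
\begin{enumerate}[label=(\roman*)]
\item Every finite or infinite eigenvalue of $P$ lies in every set $\Lambda_T^\pi(P)$. Moreover,
\[
\Lambda^S_{T_S}(P)\subseteq\widehat\Xi^S(P),\qquad\Lambda_2(P)\subseteq\Lambda_*(P)\subseteq\Xi(P),\qquad\Lambda_n(P)\subseteq\E(P).
\]
\item A finite point of $\Lambda^\pi(P)$ is an eigenvalue of $P$ or an interior point of $\E^\pi(P)$.
\item Let $T$ be a fixed pattern. If a Jordan curve in $\C$ does not meet $\Lambda_T^\pi(P)$, then $\det P(\lambda)$ and $\det P(\lambda)_T$ have the same number of zeros inside it, counted with multiplicity.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorems \ref{main}, \ref{compare} and \ref{fast} to the matrix $P(\mu)$ at $z=0$.

For (ii), suppose that $P(\mu)$ is nonsingular and that $\mu$ is a limit of points outside $\E^\pi(P)$. Then some row permutation of $P(\mu)$ is a limit of $\pi$-SDD matrices. By Lemma \ref{limit}, $\mu\notin\Lambda^\pi(P)$.

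For (iii), the matrices $P(\mu)_T+t\,(P(\mu)-P(\mu)_T)$ are $(\pi,T)$-dominant for all $\mu$ on the curve and all $t\in[0,1]$. Their determinants do not vanish on the curve, so the number of zeros inside does not depend on $t$.
\end{proof}

\section{Conclusions}

Retaining two complex entries in each row yields, for every $S$, an explicit subset of the inclusion-exclusion set of \cite{CMP}. This subset counts eigenvalues and is exact for its repeated row data. Two patterns and a greedy chain of subsets give a set inside the full intersection $\Xi(A)$ at quadratic cost per point.

When all patterns are allowed, the sets $\widehat\Xi^S(A)$, $\Xi(A)$ and $\E(A)$ are improved strictly, except when $C^S(A)$, $C(A)$ or $\E(A)$, respectively, is already the spectrum. We do not know whether membership in the smallest of our sets, $\Lambda_n(A)$, can be decided in polynomial time.

\end{document}
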